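# Valuing Changing Geometry: A Square-Root Law for the Cost of Comparing Preconditioner Schedules

Claude

*Autonomous unpublished manuscript*

## Abstract

Local curvature probes promise to compare preconditioners without running them. We determine, up to logarithms, how much they can save. On a convex quadratic, a plan of $T$ preconditioned steps whose geometry is frozen on each of $S$ phases can be valued with $\widetilde O(\sqrt{ST})$ gradient or Hessian-vector probes. We prove that every adaptive randomized procedure needs $\widetilde\Omega(\sqrt{ST})$ probes, for all $S$ between $C\log^2T$ and $T$. The lower bound holds even for deciding which of two known diagonal plans is better, when one removes almost all of the loss and the other almost none. A frozen geometry can therefore be valued quadratically faster than it can be run, while a changing geometry can require $\Omega(T/\log^2T)$ probes. The difficulty persists with exact arithmetic, no gradient noise, no Taylor remainder, and slowly varying preconditioners. The proof combines a hypercontractive coupling of random frames with a posterior analysis of random feedback systems.

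## 1 Introduction

Choosing a preconditioner by training with every candidate is expensive. An alternative is to measure gradients and curvature at the current state and calculate what each candidate would gain. Anonymous (2027) develop this idea for one step of a frozen geometry. They define a scale-invariant intrinsic value, estimate it without forming the Hessian, and bound the effect of higher-order curvature on the resulting ranking. Switching and end-to-end speedup are outside their scope.

The decision behind such a valuation concerns many steps, during which a practical optimizer repeatedly refreshes its geometry. We ask: *how many probes does it take to learn what a planned sequence of geometries is worth?*

We grant the evaluator favorable conditions. The loss is exactly quadratic, probes are exact, all future preconditioners are known, and computation between probes is free. Polynomial acceleration then compresses each frozen phase to roughly the square root of its length. One might expect further savings across phases, since the Hessian never changes and only one number is wanted. We show that in the worst case these savings are at most polylogarithmic.

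There are four contributions:

- **A square-root law.** Ranking two plans with $T$ steps and $S$ phases takes $\widetilde\Theta(\sqrt{ST})$ probes. The upper bound is classical polynomial approximation. The lower bound is our main result.
- **Hardness for simple geometries.** Learning-rate schedules on polylogarithmically many parameter groups are already hard. So are positive diagonal preconditioners that change slowly.
- **A method for matrix-vector lower bounds.** We construct a one-bit problem whose query cost is, up to logarithms, the product of a width and a depth.
- **Decision consequences.** With $O(\sqrt T)$ probes one can nearly match the gain of any plan, even when estimating that gain takes almost $T$ probes.

## 2 The value of a plan

Let $F$ be a convex quadratic on $\mathbb R^d$ with Hessian $H$, minimizer $w^\star$, and minimum $F^\star$. A *plan* is a known sequence $\mathbf P=(P_1,\dots,P_T)$ of positive semidefinite matrices, with step sizes absorbed. From the current state $w_0$, its iterates and value are

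$$w_t=w_{t-1}-P_t\nabla F(w_{t-1}),\qquad V(\mathbf P)=F(w_0)-F(w_T). \tag{1}$$

For $T=1$, maximizing over the scale of $P_1$ recovers the intrinsic value of Anonymous (2027) at zero gradient noise. Write $\Delta=F(w_0)-F^\star$ for the available gain.

A *phase* is a maximal run of equal matrices. The plan is *admissible* if $M_t=H^{1/2}P_tH^{1/2}\preceq I$ for every $t$. With $e_t=H^{1/2}(w_t-w^\star)$,

$$e_t=(I-M_t)e_{t-1},\qquad F(w_t)-F^\star=\tfrac12\|e_t\|^2.$$

For an admissible plan $M_t^2\preceq M_t\preceq2M_t-M_t^2$, so

$$\sum_t\|e_t-e_{t-1}\|^2\le\sum_t\langle e_{t-1},M_te_{t-1}\rangle\le 2V(\mathbf P). \tag{2}$$

### 2.1 Hessian-blind valuation

A *probe* chooses any $w$ and receives $F(w)$ and $\nabla F(w)$ exactly. This covers Hessian-vector products, secants, trial steps, and pilot runs of any first-order optimizer. Probes may be adaptive and randomized. Running the plan values it with $T+1$ probes.

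**Proposition 1 (Phase-wise acceleration).** *For $0<\varepsilon<1$, the value of an admissible plan with $S$ phases can be computed to within $\varepsilon\Delta$ using $O(\sqrt{ST\log(2S/\varepsilon)})$ probes.*

To see this, let $Y$ be a sum of $N$ independent signs and let $\mathsf T_i$ be the Chebyshev polynomials. Then $x^N=\mathbb E\,\mathsf T_{|Y|}(x)$ (Sachdeva & Vishnoi, 2014). Conditioning on $|Y|\le\sqrt{2N\log(8S/\varepsilon)}$ gives a polynomial $p$ of at most that degree. It satisfies $p(1)=1$, and on $[-1,1]$ we have $|p|\le1$ and $|p(x)-x^N|\le\varepsilon/(2S)$.

Replace each phase of length $N$ by $p(I-M_t)$, which is an affine combination of its first $\deg p+1$ iterates. The final error vector moves by at most $\varepsilon\|e_0\|/2$, so the loss moves by at most $\varepsilon\Delta$. Cauchy–Schwarz bounds the sum of the degrees.

## 3 The price of changing geometry

### 3.1 Depth alone is not enough

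The usual oracle lower bound hides a chain of directions, of which each probe uncovers one. By (2), the error path of an admissible plan has length at most $\sqrt T\|e_0\|$. It can therefore visit only $O(\sqrt T)$ mutually orthogonal positions while retaining a constant share of its norm. Independent chains are no remedy, because their average contribution can be estimated by sampling. Our construction uses many chains that interfere with one another.

### 3.2 The square-root law

**Theorem 1 (Cost of ranking two plans).** *For every $\varepsilon\in(0,1/4)$ there are constants $c,C>0$ with the following property. Let $T\ge C$ and $C\log^2T\le S\le T$. There are two fixed plans, each with $T$ steps and at most $S$ phases, and a distribution over convex quadratics in dimension at most $T^4$, such that:*

1. *The coordinates form at most $C\log^4T$ groups, and each $P_t$ is the diagonal projection onto one group. The plans differ only by exchanging their first and last steps.*
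2. *Almost surely both plans are admissible, one has value at least $(1-\varepsilon)\Delta$, and the other has value at most $\varepsilon\Delta$.*
3. *No adaptive randomized procedure using at most*

$$c\max\left\{\frac{\sqrt{ST}}{\log^7T},\ \frac{S}{\log^2T}\right\} \tag{3}$$

*probes identifies the better plan with probability above $1/2+\varepsilon$.*

Estimating both values to a small constant multiple of $\Delta$ would rank the plans. Proposition 1 is thus optimal up to logarithms throughout this range. At $S=T$, running both plans is optimal within a factor $O(\log^2T)$.

Neither singular preconditioners nor abrupt switches are needed.

**Corollary 1 (Slow drift).** *After adjusting $c$ and $C$, let $C\log^3T/T\le\omega\le1$. Conclusions 2 and 3 hold, with (3) replaced by $c\sqrt\omega\,T/\log^8T$, for two plans of $T$ positive definite diagonal matrices satisfying*

$$e^{-\omega}P_t\preceq P_{t+1}\preceq e^{\omega}P_t.$$

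### 3.3 A hidden relay

The hard instances encode the following problem. Fix a large $T$ and integers $2000\le L\le T$ and $1\le r\le\sqrt T$, and put

$$D=T^2,\qquad n=rD,\qquad k=2\lceil30\log T\rceil.$$

Let $\mathcal F=\{y\in\mathbb R^{D\times L}:y^\top y=I\}$ be the space of frames, with uniform probability measure $\sigma$. Unmarked matrix norms are Frobenius norms.

For an orthogonal matrix $G$ on $\mathbb R^D\oplus\mathbb R^{n-D}$, define its *feedback reduction* by

$$\Gamma(G)x=y\quad\Longleftrightarrow\quad G(x,\xi)=(y,\xi)\ \text{ for some }\xi. \tag{4}$$

This defines an orthogonal matrix. The equation forces $\|x\|=\|y\|$, so $y$ is unique. It is solvable because $G_{22}^\top\zeta=\zeta$ forces $G_{21}^\top\zeta=0$, which places $G_{21}x$ in the range of $I-G_{22}$. When $r=1$, $\Gamma(G)=G$.

Under the null law $\mathbb Q$, the matrices $G_1,\dots,G_k\in O(n)$ and the frames $y_0,z$ are independent and uniform. Given an orthogonal map $U$ of $\mathbb R^{D\times L}$, set

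$$\Gamma_j=\Gamma(G_j),\qquad \Psi_0=y_0,\qquad \Psi_j=\Gamma_j\,U(\Psi_{j-1}).$$

**Theorem 2 (Hidden relay).** *There are a map $U$ and a law $\mathbb P$, differing from $\mathbb Q$ only in the conditional law of $z$, such that*

$$\mathbb E_{\mathbb P}\|z-U\Psi_k\|\le4(k+1)L/\sqrt D. \tag{5}$$

*Suppose a procedure sees $y_0,z$ and makes, for each $j$, at most $q\le D$ adaptive matrix-vector queries to $G_j$ or $G_j^\top$. The total variation distance between its outputs under $\mathbb P$ and $\mathbb Q$ is at most*

- *$2/T$, if $r=1$ and $q\le L/2000$;*
- *$2/T+C_0kq/(Lr)$, if $r\ge2$, where $C_0$ is universal.*

Informally, following one column through one feedback loop costs about $r$ queries, and the mixing by $U$ makes it useless to follow only a small fraction of the columns. A plan can execute the whole relay with $S=\widetilde O(L)$ phases and $T=\widetilde O(Lr^2)$ steps. This gives $Lr\approx\sqrt{ST}$. Complete proofs are in the supplement.

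## 4 From valuation to decisions

Theorem 1 concerns predicting the outcome of specified updates. Achieving a comparable outcome by other updates is cheaper.

**Proposition 2 (Matching a plan).** *For an admissible plan, let $\bar P=T^{-1}\sum_tP_t$. After $q$ steps of conjugate gradients preconditioned by $\bar P$, the iterate $\widehat w$ satisfies*

$$\sqrt{F(\widehat w)-F^\star}\le\sqrt{F(w_T)-F^\star}+\frac{\sqrt{T\,V(\mathbf P)}}{2q+1}.$$

For the proof, put $\bar M=T^{-1}\sum_tM_t$. By (2) and Cauchy–Schwarz,

$$\langle v,e_0-e_T\rangle^2\le2TV(\mathbf P)\langle v,\bar Mv\rangle\quad\text{for every }v.$$

Define a polynomial of degree $q$ by $p(\sin^2\theta)=\sin((2q+1)\theta)/((2q+1)\sin\theta)$. Then $p(0)=1$, and on $[0,1]$ we have $|p|\le1$ and $\lambda p(\lambda)^2\le(2q+1)^{-2}$. For $u=p(\bar M)e_0$ and $v=p(\bar M)u$,

$$\|u\|^2=\langle v,e_T\rangle+\langle v,e_0-e_T\rangle\le\|u\|\left(\|e_T\|+\frac{\sqrt{2TV(\mathbf P)}}{2q+1}\right).$$

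Conjugate gradients does at least as well as $p$, which proves the claim.

The two plans in Theorem 1 have the same $\bar P$. Hence $O(\sqrt T)$ probes nearly attain the gain of the better plan. For $S=T$, that budget cannot reveal which plan it is.

## 5 Related work and limitations

Anonymous (2027) study ranking reversals caused by the Taylor remainder. That remainder vanishes here. Wu et al. (2018) show that short-horizon tuning is biased on noisy quadratics, and Richman & Wüthrich (2026) select optimizers using short scouting runs. Our lower bound covers every rule built from probes. Meterez et al. (2026) give evidence that quadratic models remain predictive over long training windows. Kong & Valiant (2018) estimate achievable regression error from sublinear samples, where the obstacle is sampling error.

Lower bounds for adaptive matrix-vector queries include those of Simchowitz et al. (2018), Braverman et al. (2020), and Chewi et al. (2023). The first is closest in form: it multiplies a rank by an inverse square-root spectral gap, for the task of returning an eigenspace. Our output is one bit, computed by a single contractive trajectory. We know of no earlier lower bound beyond the $\sqrt T$ scale for valuing admissible plans to constant accuracy.

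Alternating unknown maps with known mixing maps is the idea behind Forrelation and its random-orthogonal variant (Aaronson & Ambainis, 2015; Tal, 2020). Bansal & Sinha (2021) and Sherstov et al. (2021) prove nearly optimal lower bounds for such problems under entry queries. Those bounds do not apply here, because one exact product reveals an entire diagonal matrix.

Several other ingredients are borrowed:

- Hypercontractivity appears in a related communication lower bound of Klartag & Regev (2011).
- Lemma 2 adapts the martingale argument of Neveu (1976). Lemma 3 uses a Harnack inequality in the manner of Wang (1997).
- Feedback reductions and their determinantal laws come from scattering theory and harmonic analysis (Brouwer, 1995; Neretin, 2002).
- Transport by slowly rotating projections is Zeno dragging (Aharonov & Vardi, 1980).
- Proposition 2 is in the spirit of comparisons between additive and multiplicative subspace correction (Griebel & Oswald, 1995).

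Our results are worst-case, black-box statements. They count total probes, and do not bound parallel rounds. The hard schedules are constructed, and we do not claim that Adam or Shampoo generates them. The lower bound applies to the stochastic quadratic model because zero noise is a special case, but the two propositions are proved only without noise. We have not optimized the logarithms, and Theorem 1 does not cover $S<C\log^2T$.

## 6 Discussion and conclusion

The worst-case savings from curvature probing are governed by how long a geometry stays frozen. If it is refreshed every $N$ steps, valuation is cheaper than execution by a factor $\sqrt N$, up to logarithms. Better control of noise or of the Taylor remainder cannot improve this factor, since neither is present in the hard instances.

Our plans switch among polylogarithmically many geometries. Whether the same law holds for a bounded number of geometries remains open, as does the exact logarithmic factor at $S=T$.

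## Reproducibility statement

There are no experiments. The supplement proves both theorems and the corollary, and states the standard results that it uses.

# Supplement

Throughout, $T$ is sufficiently large. Call a subspace $E\subset\mathbb R^D$ *small* if $\dim E\le L/2000$. Let $K_E\cong SO(E^\perp)$ be the group of rotations fixing $E$ pointwise. It acts on $\mathcal F$ by left multiplication. Function norms refer to uniform probability measures.

## A A hypercontractive link between frames

**Lemma 1 (Mixing map).** *There is an orthogonal map $U$ of $\mathbb R^{D\times L}$ such that $|\langle UA,B\rangle|\le\frac12\|A\|\|B\|$ whenever $A$ and $B$ have rank at most $L/1000$.*

*Proof.* Unit matrices of rank at most $s$ have a $1/8$-net of size at most $72^{(D+L+1)s}$ (Candès & Plan, 2011, Lemma 3.1). For uniform $U$ and fixed unit $A,B$, the event $|\langle UA,B\rangle|>1/4$ has probability at most $2e^{-DL/32}$. Since $2\cdot72^{6DL/1000}e^{-DL/32}<1$, some $U$ avoids this event for all pairs in the net. Approximation by the net adds at most $1/4$. ∎

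Fix this $U$.

**Lemma 2 (Link).** *There is a density $\kappa\le e^{T^4}$ on $\mathcal F\times\mathcal F$, with uniform marginals, such that $(y,x)\sim\kappa$ satisfies $\mathbb E\|x-Uy\|\le4L/\sqrt D$ and*

$$\mathbb E f(y)g(x)\le\|f\|_{3/2}\|g\|_{3/2}. \tag{6}$$

*Here $f,g\ge0$ are any bounded functions invariant under $K_E$ and $K_{E'}$, respectively, for any small $E,E'$.*

*Proof.* **The coupling.** Give $\mathcal F$ the metric induced by the Frobenius norm, and let $\mathcal T_y$ be the orthogonal projection onto its tangent space at $y$. If $W$ is a standard Brownian motion in $\mathbb R^{D\times L}$, the Stratonovich equation $dy=\mathcal T_y\circ dW$ defines Brownian motion on $\mathcal F$, and its Itô drift is normal to $\mathcal F$ (Hsu, 2002, Chapter 3).

Normal vectors have the form $yB$ with $B$ symmetric. Equivariance under $O(D)\times O(L)$ forces the drift to be $-\alpha y$ for a constant $\alpha$. Since $\|y\|^2=L$, Itô's formula gives

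$$2\alpha L=\dim\mathcal F=DL-L(L+1)/2.$$

In particular, $\alpha\ge D/4$.

Starting from independent uniform frames, run

$$dy_t=\mathcal T_{y_t}\,dW_t-\alpha y_t\,dt,\qquad dx_t=\mathcal T_{x_t}U\,dW_t-\alpha x_t\,dt.$$

Both are stationary Brownian motions on $\mathcal F$ in the joint filtration. The normal spaces have dimension $L(L+1)/2$, so $\|\mathcal T_xU-U\mathcal T_y\|_{\rm HS}^2\le2L(L+1)$. Itô's formula yields

$$\mathbb E\|x_1-Uy_1\|^2\le4Le^{-2\alpha}+L(L+1)/\alpha\le9L^2/D.$$

**Invariant functions have low-rank gradients.** Let $A$ be the gradient at $y$ of a smooth $K_E$-invariant function. Then $\langle A,Jy\rangle=0$ for every antisymmetric $J$ supported on $E^\perp$. The matrix $Ay^\top-yA^\top$ therefore has zero compression to $E^\perp$, and so has rank at most $2\dim E$. Since $A$ is tangent, $A^\top y=-y^\top A$, and

$$(Ay^\top-yA^\top)y=(I+yy^\top)A.$$

Hence $\operatorname{rank}A\le L/1000$.

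**The inequality.** First take $f,g$ smooth and positive. The heat semigroup $\mathsf H_t$ commutes with isometries, so it preserves their invariance. The positive martingales

$$X_t=\mathsf H_{1-t}(f^{3/2})(y_t),\qquad Y_t=\mathsf H_{1-t}(g^{3/2})(x_t)$$

thus satisfy $dX/X=\langle A,dW\rangle$ and $dY/Y=\langle B,U\,dW\rangle$, with $A,B$ of rank at most $L/1000$. By Lemma 1, the drift of $(XY)^{2/3}$ is

$$\tfrac19(XY)^{2/3}\left(-\|A\|^2-\|B\|^2+4\langle UA,B\rangle\right)\le0.$$

Consequently $\mathbb Ef(y_1)g(x_1)\le\mathbb E(X_0Y_0)^{2/3}$. Independence at time zero and Jensen's inequality give (6) for $(y_1,x_1)$. For general $f,g$, apply this to $\mathsf H_\delta f+\delta$ and $\mathsf H_\delta g+\delta$, and let $\delta\downarrow0$.

**A bounded density.** Put $y=y_1$, and draw $x$ uniformly from the frames within Frobenius distance $L/\sqrt D$ of $x_1$. This averaging preserves $\sigma$, commutes with left multiplication, and contracts every $L^p$ norm. It therefore preserves (6). All these balls have equal measure, and by volume comparison at most $(1+2\sqrt{D/L})^{DL}\le e^{T^4}$ of them cover $\mathcal F$. This bounds the density. ∎

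## B Chains of concealed rotations

Put $c_0=1/100$. Call a random orthogonal matrix *concealed* if it equals $\widehat\Gamma Q$, where $\widehat\Gamma$ is deterministic and $Q\in K_E$ for a fixed small $E$, with density

$$\propto\det(I-AQ)^{-(D-1)},\qquad\|A\|_{\rm op}\le c_0, \tag{7}$$

relative to the uniform measure on $K_E$. The law of $Q^\top$ then also has the form (7).

We use two standard consequences of curvature (Bakry et al., 2014, Chapters 5 and 9). Suppose a probability measure $\nu\propto e^{-\Phi}$ on a compact connected Riemannian manifold satisfies $\mathrm{Ric}+\nabla^2\Phi\succeq\rho>0$. Then, for Lipschitz $\psi$ and bounded $\varphi$,

$$\int e^{\psi}\,d\nu\le\exp\left(\int\psi\,d\nu+\frac{\mathrm{Lip}(\psi)^2}{2\rho}\right), \tag{8}$$

$$\int\exp\left(\inf_{g'}\left[\varphi(g')+\tfrac\rho2\operatorname{dist}(g,g')^2\right]\right)\nu(dg)\le\exp\int\varphi\,d\nu. \tag{9}$$

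In the Frobenius metric, $SO(N)$ has Ricci curvature $(N-2)/4$ (Meckes, 2019). Thus $K_E$ has Ricci curvature at least $D/5$.

**Lemma 3 (Smoothing on the group).** *If $Q$ has law (7), then $\mathcal Cf(g)=\mathbb Ef(Qg)$ satisfies $\|\mathcal Cf\|_4\le\|f\|_{12/7}$ on $K_E$.*

*Proof.* Let $\Phi(Q)=(D-1)\log\det(I-AQ)$ and $B=(I-AQ)^{-1}A$. For $J,J'$ in the Lie algebra of $K_E$, the mixed derivative of $\Phi(e^{sJ}Qe^{tJ'})$ at zero is

$$-(D-1)\left[\operatorname{tr}(BJQJ')+\operatorname{tr}(BJQBQJ')\right].$$

Its absolute value is at most $3c_0D\|J\|\|J'\|$. Taking $J=QJ'Q^\top$ bounds the Hessian of $\Phi$. The law $\nu_g$ of $Qg$ therefore satisfies (8) with $\rho=D/10$.

Let $\psi=\log(d\nu_g/d\nu_{g'})$. Integrating the mixed derivative along a geodesic gives $\mathrm{Lip}(\psi)\le3c_0D\operatorname{dist}(g,g')$. Also $\int\psi\,d\nu_{g'}\le0$ by Jensen's inequality.

We may assume $f$ is bounded above and bounded below by a positive constant. Hölder's inequality with exponents $12/7$ and $12/5$, followed by (8), gives

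$$\mathcal Cf(g)\le\big(\mathcal C(f^{12/7})(g')\big)^{7/12}\exp\big(108c_0^2D\operatorname{dist}(g,g')^2\big).$$

Take fourth powers and minimize over $g'$. Since $432c_0^2\le1/10$, inequality (9) for the uniform measure gives

$$\int(\mathcal Cf)^4\le\exp\left(\tfrac73\int\log\mathcal C(f^{12/7})\right)\le\left(\int f^{12/7}\right)^{7/3}.\qquad∎$$

Define

$$\mathcal L=\int\kappa(y_0,x_1)\,\kappa(\Gamma_1x_1,x_2)\cdots\kappa(\Gamma_kx_k,z)\,\sigma(dx_1)\cdots\sigma(dx_k). \tag{10}$$

**Lemma 4 (Pointwise mixing).** *Fix $y_0,z$ such that $\kappa(y_0,\cdot)$ and $\kappa(\cdot,z)$ have integral one. If $\Gamma_1,\dots,\Gamma_k$ are independent and concealed, then $\mathbb E\mathcal L\le e^{2/T}$.*

*Proof.* **An inequality without invariance.** For positive bounded $f$, let $\bar f(y)$ be the $L^4(K_E)$ norm of $Q\mapsto f(Qy)$. Define $\bar g$ in the same way using $E'$. Factor

$$f(y)g(x)=\big(\bar f(y)\bar g(x)\big)^{4/7}\cdot\frac{f(y)}{\bar f(y)^{4/7}}\cdot\frac{g(x)}{\bar g(x)^{4/7}},$$

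and apply Hölder's inequality under $\kappa$ with exponents $2,4,4$. By (6), the first factor contributes at most $(\int\bar f^{12/7}\int\bar g^{12/7})^{1/3}$. Averaging over orbits shows that the other two contribute $(\int\bar f^{12/7}\int\bar g^{12/7})^{1/4}$. Hence

$$\mathbb Ef(y)g(x)\le\|\bar f\|_{12/7}\|\bar g\|_{12/7}. \tag{11}$$

**Two layers.** Define

$$\mathcal C_ju(y)=\mathbb Eu(\Gamma_j^\top y),\qquad\mathcal Wf(x)=\int f(y)\kappa(y,x)\,\sigma(dy).$$

These positive operators contract every $L^p$. Write $\Gamma_j=\widehat\Gamma_jQ_j$ with $Q_j\in K_{E_j}$. For positive bounded $u,v$, apply (11) with

$$f=\mathcal C_ju,\quad E=\widehat\Gamma_jE_j,\qquad g=\mathcal C_{j+1}^*v,\quad E'=E_{j+1}.$$

Lemma 3, applied on each orbit and then integrated, gives $\|\bar f\|_{12/7}\le\|u\|_{12/7}$ and $\|\bar g\|_{12/7}\le\|v\|_{12/7}$. By duality, $\mathcal C_{j+1}\mathcal W\mathcal C_j$ is a contraction from $L^{12/7}$ to $L^{12/5}$.

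Riesz–Thorin interpolation with $L^1$ or $L^\infty$ makes it a contraction from $L^p$ to $L^{p'}$, where

$$1-1/p'=\tfrac75(1-1/p)\ \text{ if }p\le12/7,\qquad p'=\tfrac75p\ \text{ if }p\ge12/7.$$

In both cases $p'-1\ge\frac75(p-1)$.

**The chain.** By independence,

$$\mathbb E\mathcal L=\big\langle\kappa(\cdot,z),\ \mathcal C_k\mathcal W\mathcal C_{k-1}\cdots\mathcal W\mathcal C_1\,\kappa(y_0,\cdot)\big\rangle.$$

The operator contains $k/2$ disjoint two-layer blocks. For $\delta=T^{-5}$ we have $(7/5)^{k/2}\ge\delta^{-2}$, so it is a contraction from $L^{1+\delta}$ to the dual space $L^{1+1/\delta}$. Each endpoint density has $L^{1+\delta}$ norm at most $e^{\delta T^4}=e^{1/T}$. ∎

## C What queries reveal about a feedback loop

Let $G\in O(n)$ be uniform. After adaptive queries to $G$ and $G^\top$, the procedure knows $G$ on the span $\mathcal E$ of its forward queries and backward answers. Put $\mathcal E'=G\mathcal E$. By invariance and induction on the queries, the remaining isometry $G':\mathcal E^\perp\to\mathcal E'^\perp$ is conditionally uniform. Several independent matrices remain conditionally independent. We may assume that each new query is a unit vector in $\mathcal E^\perp$ or $\mathcal E'^\perp$, as appropriate.

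Suppose $r\ge2$ and at most $D$ queries are made. Then $n'=\dim\mathcal E^\perp\ge n/2\ge D$.

For $b\in\mathcal E'^\perp$, consider the known isometry $(x,b,\xi)\mapsto(y,a,\xi')$ given by

$$(y,\xi')=G\Pi_{\mathcal E}(x,\xi)+b,\qquad a=\Pi_{\mathcal E^\perp}(x,\xi),$$

where $\Pi$ denotes orthogonal projection. Closing the loop $\xi'=\xi$ as in (4) gives a known isometry

$$y=Zx+Yb,\qquad a=Xx+Wb. \tag{12}$$

Imposing also $b=G'a$ recovers $y=\Gamma(G)x$. The contraction $Z$ records the part of the response that uses only known information. Initially $Z=0$.

**Lemma 5 (Slow progress).** *Almost surely each query changes $Z$ by a matrix of rank at most one. Its conditional expected increase of $\|Z\|^2$ is at most $24/r$.*

*Proof.* A forward query $v$ has a uniform unit answer $u\in\mathcal E'^\perp$. Substituting $b=u\langle v,a\rangle$ into (12) gives

$$Z_{\rm new}=Z+\frac{Yu\,v^\top X}{1-\theta},\qquad\theta=v^\top Wu.$$

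Put $\chi=\langle Yu,ZX^\top v\rangle$. Both $\chi$ and $\theta$ are linear functionals of $u$ of norm at most one.

On the symmetric event $|\theta|\le1/2$, the increase of $\|Z\|^2$ is at most $2\chi+4|\chi\theta|+4\|Yu\|^2$. The first term integrates to zero there. The other two have expectations at most $4/n'$ and $4D/n'$. The complementary event has probability at most $4/n'$, and $\|Z_{\rm new}\|^2\le D$ always. The total is at most $12D/n'\le24/r$.

For a backward query, the same formula holds with $u$ chosen and $v$ uniform. Transposing it gives the same bound. ∎

**Lemma 6 (Posterior).** *Suppose at most $L/2000$ singular values of $Z$ exceed $c_0$. Then the conditional law of $\Gamma(G)$ is a mixture of concealed laws.*

*Proof.* Apply the cosine–sine decomposition to (12). In known orthonormal bases of the four spaces, it becomes

$$y=\Sigma x+\Theta b_1,\qquad a_1=\Theta x-\Sigma b_1,\qquad a_2=b_2.$$

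Here $\Sigma$ is the diagonal matrix of singular values of $Z$, and $\Theta=(I-\Sigma^2)^{1/2}$. Known changes of basis preserve concealment.

The equations $b=G'a$ and $a_2=b_2$ reduce to $b_1=Oa_1$ with $O=\Gamma(G')$. This matrix is uniform on $O(D)$, because rotating the first output block of $G'$ rotates $O$. Write $\phi_\Sigma(O)$ for the resulting map $x\mapsto y$.

Split $\Sigma=\Sigma_1+\Sigma_2$, where $\Sigma_1$ retains the entries above $c_0$. Their coordinates span a small subspace $E$. The first two equations act coordinate by coordinate, and a zero entry passes its variables through unchanged. Therefore

$$\phi_\Sigma(O)=\phi_{\Sigma_1}(O'),\qquad O'=\phi_{\Sigma_2}(O).$$

To find the law of $O'$, put $\Theta_2=(I-\Sigma_2^2)^{1/2}$ and $N=\Theta_2^{-1}(I-\Sigma_2O')$. Solving the equations gives $ON=\Theta_2^{-1}(O'-\Sigma_2)$, so $O'\mapsto O$ is a diffeomorphism of $O(D)$. Differentiating and multiplying by $(ON)^\top$ gives

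$$N^\top(O^\top dO)N=O'^\top dO'.$$

The map $J\mapsto N^\top JN$ on antisymmetric matrices has determinant $(\det N)^{D-1}$. Thus $O'$ has density proportional to $\det(I-\Sigma_2O')^{-(D-1)}$.

Condition on the coset $O'K_E$, and write $O'=\widehat OQ$. Then $Q$ has law (7) with $A=\Sigma_2\widehat O$. Every $Q\in K_E$ satisfies $Q\Sigma_1=\Sigma_1Q=\Sigma_1$ and commutes with $(I-\Sigma_1^2)^{1/2}$. The defining equations therefore give $\phi_{\Sigma_1}(\widehat OQ)=\phi_{\Sigma_1}(\widehat O)Q$, which is concealed. ∎

**Proof of Theorem 2.** Define $\mathbb P$ as follows. Given $y_0$ and the $G_j$, successively draw $x_j\sim\kappa(y_{j-1},\cdot)$ and set $y_j=\Gamma_jx_j$. Finally draw $z\sim\kappa(y_k,\cdot)$. Conditional on the $G_j$, every $y_j$ is uniform. Lemma 2 and the triangle inequality over the $k+1$ links give (5). The density $d\mathbb P/d\mathbb Q$ is (10).

Let the transcript include $y_0$, $z$, and the procedure's random seed. Its likelihood ratio is $\mathbb E_{\mathbb Q}[\mathcal L\mid\text{transcript}]$.

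If $r=1$ and $q\le L/2000$, condition further on the determinants of the $G_j$. The $\Gamma_j$ are then independent and concealed, with $A=0$. By Lemma 4 the likelihood ratio is at most $e^{2/T}$ almost surely. The total variation distance is thus at most $1-e^{-2/T}\le2/T$.

If $r\ge2$, put $s=\lfloor L/2000\rfloor$. Stop the procedure as soon as some $Z_j$ has $s$ singular values above $c_0$. A rank-one update increases this count by at most one, so Lemma 6 applies to every layer of the stopped transcript. By Lemma 4, the stopped transcripts are within total variation $2/T$.

Lemma 5 gives $\mathbb E_{\mathbb Q}\sum_j\|Z_j\|^2\le24kq/r$ at the end of the stopped run. By Markov's inequality, stopping has $\mathbb Q$-probability at most $24kq/(rc_0^2s)$. Adding this probability proves the theorem. ∎

## D Executing the relay with diagonal preconditioners

Given matrices $R_i$ with $\|R_i\|_{\rm op}\le1$ and a unit vector $e_0$, define

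$$F(w)=\tfrac12\|e(w)\|^2,\qquad e(w)=e_0+\sum_iR_i^\top w^{(i)},\qquad w_0=0. \tag{13}$$

Here $w^{(i)}$ is the $i$th parameter group. A step preconditioned by the projection onto that group is admissible, and acts on the residual by $e\mapsto(I-R_i^\top R_i)e$.

Let $L=2^\ell$ and $m=\lceil36k/\varepsilon\rceil$. The residual space is the orthogonal sum of the *registers*

$$\mathsf A_h\cong\mathsf B_h\cong\mathbb R^{D\times2^h}\quad(0\le h\le\ell),\qquad\mathsf X\cong\mathbb R^{n-D}.$$

Each $R_i$ below vanishes outside the subspaces that it mentions.

### D.1 Moving a vector

Let $J$ be an isometry from one subspace onto an orthogonal one. For $\phi=i\pi/(2N)$, $i=1,\dots,N$, take one step with

$$R_\phi(a,b)=-\sin\phi\,a+\cos\phi\,J^\top b.$$

Its rows are orthonormal, so within these two subspaces the step projects onto $\{(\cos\phi\,x,\sin\phi\,Jx)\}$. The whole sequence sends $(x,0)$ to $(0,\gamma_NJx)$, where

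$$\gamma_N=\cos^N(\pi/2N)\ge1-2/N.$$

Call this an *$N$-move* along $J$.

### D.2 Applying a feedback reduction

**Lemma 7 (One column).** *With probability $1-o(1)$, simultaneously for all $j$, a sequence of $m$ phases sends*

$$(x,0,0)\in\mathsf A_0\oplus\mathsf B_0\oplus\mathsf X\quad\text{to}\quad(0,\widetilde\Gamma_jx,0),$$

*where $\widetilde\Gamma_j$ is a linear contraction with $\|\widetilde\Gamma_j-\Gamma_j\|_{\rm op}\le4/m$. The phase lengths are deterministic. They equal one if $r=1$, and are at most $C_\varepsilon r^2\log^7T$ otherwise.*

*Proof.* For $r=1$, use an $m$-move along $G_j$. Now let $r\ge2$ and drop the index $j$.

**The loop empties quickly.** Put $t=\lceil4r\log n\rceil=o(D)$ and fix a unit vector $v\in\mathsf X$. Query $G$ on $t$ successively chosen orthonormal vectors of $\mathsf X$ whose span contains $v,G_{22}v,\dots,G_{22}^{t-1}v$. The answers span a uniform $t$-dimensional subspace, which has the law of the range of an $n\times t$ Gaussian matrix.

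With probability $1-e^{-\Omega(D)}$, that matrix has operator norm at most $1.1\sqrt n$, and its first $D$ rows have least singular value at least $0.9\sqrt D$. Every vector in the subspace then has at least a $1/(2r)$ share of its squared norm in the first $D$ coordinates. Hence

$$\|G_{22}^tv\|^2\le(1-1/(2r))^t\le n^{-2}.$$

A union bound over a basis and over $j$ gives $\|G_{22}^t\|_{\rm op}\le1/2$. Thus $B=(I-G_{22})^{-1}$ has operator norm at most $\tau=2t$. Orthogonality of $G$ gives

$$(BG_{21})(BG_{21})^\top=(G_{12}B)^\top(G_{12}B)=B+B^\top-I.$$

Both $BG_{21}$ and $G_{12}B$ therefore have operator norm at most $\sqrt{2\tau}$.

**The phases.** Put $\Lambda=m^2\sqrt{2\tau}$. For $\phi=i\pi/(2m)$, $i=1,\dots,m-1$, define

$$R_\phi(a,b,\xi)=\frac12\left[G\left(\frac{a}{\Lambda\cos\phi},\xi\right)-\left(\frac{b}{\Lambda\sin\phi},\xi\right)\right]. \tag{14}$$

Both denominators are at least one, so $\|R_\phi\|_{\rm op}\le1$ for every $G$. The kernel is

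$$\{(\cos\phi\,x,\ \sin\phi\,\Gamma x,\ BG_{21}x/\Lambda):x\in\mathbb R^D\}.$$

This is the graph of a map of norm at most $m^{-2}$ over $\{(\cos\phi\,x,\sin\phi\,\Gamma x,0)\}$. The two orthogonal projections differ by at most $m^{-2}$ in operator norm.

The equation $2R_\phi(a,b,\xi)=(u_1,u_2)$ is solved by

$$a=0,\qquad\xi=-Bu_2,\qquad b=\Lambda\sin\phi\,(G_{12}\xi-u_1).$$

This right inverse has norm at most $\tau+\Lambda(\sqrt{2\tau}+1)\le5m^2\tau$. Every nonzero eigenvalue $\lambda$ of $R_\phi^\top R_\phi$ is therefore at least $(10m^2\tau)^{-2}$. A phase of

$$N=\lceil200m^4\tau^2\log m\rceil\le C_\varepsilon r^2\log^7T$$

steps multiplies the corresponding eigenvector by at most $e^{-N\lambda}\le m^{-2}$.

Each phase is thus within $2m^{-2}$ of the projection onto $\{(\cos\phi\,x,\sin\phi\,\Gamma x,0)\}$. Finish with one step whose $R$ reads $\mathsf A_0\oplus\mathsf X$, which clears those registers exactly. Ideal projections would produce $\gamma_m\Gamma x$, so the total error is at most $2/m+2/m$. ∎

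### D.3 Routing all columns

We define recursively a routine that carries the contents of $\mathsf A_h$ to $\mathsf B_h$ while applying $\widetilde\Gamma_j$ to each column. It assumes that $\mathsf B_h$, $\mathsf X$, and all lower registers are empty.

For $h=0$, use Lemma 7. For $h\ge1$, treat the two halves of the columns in turn:

1. Move that half of $\mathsf A_h$ to $\mathsf A_{h-1}$.
2. Run the routine at level $h-1$.
3. Move $\mathsf B_{h-1}$ to the corresponding half of $\mathsf B_h$.

The moves at level $h$ are $m(h+1)^2$-moves along the coordinate identifications. Their parameter groups are reused in every call and every layer.

By induction, the routine leaves $\mathsf A_h$, $\mathsf X$, and all lower registers empty, and does not affect higher ones. At level $\ell$ it sends $\Psi$ to $\gamma\widetilde\Gamma_j\Psi$, where

$$1\ge\gamma\ge1-\sum_{h\ge1}\frac4{m(h+1)^2}\ge1-\frac3m.$$

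Its phase count satisfies $s_0=m$ and $s_h=2s_{h-1}+4m(h+1)^2$. Since $\sum_{h\ge1}(h+1)^22^{-h}=11$, we have $s_\ell\le45mL$.

## E Proofs of the main results

**Proof of Theorem 1.** Let $L$ be the largest power of two with $47mkL\le S$. Then $L\ge c_\varepsilon S/\log^2T$, and $L\ge2000$ when $C$ is large. We use either $r=1$ or, when it is at least two,

$$r=r_*=\left\lfloor\sqrt{T/S}\big/\log^4T\right\rfloor.$$

**The instance.** Draw a uniform bit $\beta$. Draw $(G_1,\dots,G_k,y_0,z^\beta)$ from $\mathbb P$, and let $z^{1-\beta}$ be an independent uniform frame. Place $e_0=Uy_0/\sqrt L$ in $\mathsf A_\ell$. In addition to the groups above, include two one-coordinate *test* groups,

$$R^{(i)}e=\langle U^\top z^i,\ e_{\mathsf B_\ell}\rangle/\sqrt L,\qquad i=0,1.$$

Plan $i$ first takes one step with test $1-i$. It then runs the level-$\ell$ routine for $j=1,\dots,k$, with an $m$-move along $U:\mathsf B_\ell\to\mathsf A_\ell$ between consecutive layers. Its last step uses test $i$.

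There are at most $47mkL\le S$ phases, and for large $T$ each has at most $T/S$ steps. To reach exactly $T$ steps, repeat the penultimate step, which acts as a projection. The number of groups is $O(mk+m\ell^3)=O_\varepsilon(\log^4T)$, and each has at most $T^3$ coordinates. The plans do not depend on the random data. This proves conclusion 1 and admissibility.

**The values.** The first step does nothing, because $\mathsf B_\ell$ is empty. On the event of Lemma 7, each layer together with its $U$-move is a contraction within $9/m$ of the intended orthogonal map. Before the last step, the residual is therefore within $9k/m\le\varepsilon/4$ of the unit vector $\Psi_k/\sqrt L$ in $\mathsf B_\ell$.

By (5), $\|U^\top z^\beta-\Psi_k\|/\sqrt L\to0$ in probability. By independence,

$$\mathbb E\big(\langle U^\top z^{1-\beta},\Psi_k\rangle/L\big)^2=1/(DL).$$

Thus, with probability $1-o(1)$ uniformly in $S$, plan $\beta$ ends with residual norm at most $\varepsilon/4+o(1)$, and the other plan ends with residual norm at least $1-\varepsilon/4-o(1)$. Since $\Delta$ lies between the value of plan $\beta$ and $1/2$, conclusion 2 holds on this event.

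**The probes.** Reveal $y_0,z^0,z^1$ to the procedure. A probe of (13) requires the vector $e=e(w)$ and all products $R_ie$. For a fixed $j$, the part of (14) that depends on $G_j$ is a known linear combination of the two maps

$$(a,b,\xi)\mapsto G_j(a,0),\qquad(a,b,\xi)\mapsto G_j(0,\xi).$$

By linearity, two queries to each $G_j^\top$ determine $e$, and two queries to each $G_j$ then determine the gradient. For $r=1$, one query in each direction suffices. So $q$ probes use at most $4q$ queries per layer.

Apply Theorem 2 for each value of $\beta$, treating $z^{1-\beta}$ as private randomness. For large $T$, both output laws are within $\varepsilon/2$ of the same null law, provided that

$$q\le L/8000\quad(r=1),\qquad q\le\frac{\varepsilon Lr}{16C_0k}\quad(r\ge2).$$

The probability of identifying $\beta$ is then at most $1/2+\varepsilon/2$. Conditioning the instance on the event above changes this by $o(1)$, and makes conclusion 2 hold almost surely.

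The choice $r=1$ gives the bound $cS/\log^2T$. If $r_*\ge2$, the choice $r=r_*$ gives $c\sqrt{ST}/\log^7T$. If $r_*<2$, then $S/\log^2T\ge\sqrt{ST}/(2\log^6T)$, so the first choice suffices. Taking the better construction proves (3). ∎

**Proof of Corollary 1.** Use the construction with horizon $\lfloor T/4\rfloor$, tolerance $\varepsilon/2$, and $S=\lfloor\omega T/(30\log T)\rfloor$. Put $J=\lceil4\omega^{-1}\log T\rceil$.

Replace a phase of $N$ steps with group projection $\Pi$ by steps of the form $T^{-3}I+a\Pi$. Let $a$ rise through $\frac12e^{-\omega J},\dots,\frac12e^{-\omega}$, remain at $1/2$ for $2N+J$ steps, and descend through the same values. The total length is at most $T/2+3JS\le T$. Pad with $T^{-3}I$.

Within these blocks, diagonal entries change by a factor at most $e^\omega$ per step. At their boundaries the factor is at most $1+1/(2T)\le e^\omega$.

Since $\sum_iR_i^\top R_i\preceq TI$, the term $T^{-3}I$ changes each residual update by at most $T^{-2}$ in operator norm. The plans are therefore admissible, and deleting this term changes the final residual by at most $1/T$.

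After that deletion, a block fixes the kernel of its $R^\top R$. It multiplies an eigenvector with eigenvalue $\lambda>0$ by a number in $[0,e^{-(N+J/2)\lambda}]$. This retains the estimate used for the phases (14). Every other phase has orthonormal rows and is reproduced to within $T^{-2}$.

The residual estimates in Theorem 1 consequently hold with an additional error $O(1/T)$. The quadratics are unchanged, so the probe bound also holds. It is at least $c\sqrt\omega\,T/\log^8T$. ∎
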